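# Beyond Zermelo-like problems: failure of the Gauss–Bonnet inequality on Finsler surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serres proved that a weighted total curvature of a Zermelo-like problem on a closed oriented surface is at least $4\pi^2\chi(M)$. We show that this does not extend to general Finsler surfaces, whatever constant replaces $4\pi^2\chi(M)$. Every Riemannian metric of curvature at most $-1$ on such a surface is a uniform limit of smooth reversible Finsler metrics of curvature at most $-1$ for which the integral of the *maximum* of the curvature over directions tends to $-\infty$. For weights that give total angle $2\pi$ at each point, as Serres's weight does, the inequality with its original constant already fails arbitrarily $C^\infty$-close to every hyperbolic metric.

## 1. Introduction

This paper deals with time-optimal problems on a closed, connected, oriented surface $M$ whose curves of admissible velocities are smooth, strongly convex and surround the origin. These are the geodesic problems of Finsler metrics, and we call them *Finsler problems*. Their control curvature $\kappa$, or flag curvature, is a function on the level $\mathcal H=h^{-1}(1)$ of the maximized Hamiltonian.

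For Zermelo-like problems, whose velocity curves are ellipses, Serres [S] found a positive weight $\phi$ such that
$$
\int_{\mathcal H}\phi\,\kappa\,d\mathcal L\ \ge\ 4\pi^2\chi(M),\tag{1.1}
$$
where $d\mathcal L$ is the Liouville volume. His weight is *angular*: multiplying the centro-affine length element of a fibre by $\sqrt\phi$ gives total length $2\pi$. Some normalization is needed, since for $\chi(M)<0$ every small weight satisfies (1.1). Serres ends by discussing more general structures, and stops at Landsberg surfaces because the Gauss–Bonnet formula is lost beyond them. That formula is already lost for Zermelo-like problems, however, and there the weight repairs it. One may ask whether a weight always does.

Our first aim is to show that nothing of this kind is possible, even approximately. Put
$$\bar\kappa(q)=\max_{\mathcal H_q}\kappa,\qquad q\in M.$$
On every surface of genus at least two we construct smooth reversible problems, uniformly close to a given Riemannian metric of curvature at most $-1$, with $\kappa\le-1$ and with $\int_M\bar\kappa\,dA$ as negative as we please. This is Theorem 4.1. It defeats all angular weights, and all ways of averaging the curvature over directions.

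The tool is a corrugation of the Hamiltonian, described in Section 3. If positive curvature is allowed, it makes $\int\bar\kappa\,dA$ tend to $-\infty$ on any surface, by $C^{1,\gamma}$-small perturbations ($\gamma<1$) whose curvature stays bounded above (Theorem 3.2). This regularity is optimal (Proposition 3.3).

Our second aim is to show that (1.1) is not even stable. Every hyperbolic metric lies on a smooth curve of problems along which (1.1) immediately fails for all angular weights. This is Theorem 5.1.

Let us place these results among earlier ones. The Finsler Gauss–Bonnet formulas of Bao–Chern, Lackey and Itoh–Sabau–Shimada [BC, L, ISS] contain correction terms with no definite sign. So does the total curvature of a thermostat [EM]. These identities concern one fixed angle and leave open the existence of a better weight. The closest examples I know are the Hilbert metrics of convex projective surfaces, which have curvature $-1$ in a weak sense and unbounded area in fixed genus [FK, Theorem 3.7]. They are not $C^2$ unless they are hyperbolic. Indeed, by Akbar-Zadeh's theorem, a smooth closed Finsler surface with $\kappa\equiv-1$ is Riemannian [BCS]. The use of corrugations goes back to Nash and to Gromov's convex integration [G]. Theorem 3.2 is in the spirit of Lohkamp's results on negative Ricci curvature in dimension at least three [Lo].

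## 2. Curvature of Finsler problems

### 2.1. Definition

Let $\pi:\mathcal H\to M$ be the projection, $\omega$ the Liouville form, $\vec h$ the Hamiltonian field and $v$ the canonical vertical field of [S], oriented positively. A prime denotes the Lie derivative along $\vec h$. With $w=[v,\vec h]$, Cartan's structure equations [BCS, Chapter 4] read
$$
[\vec h,w]=\kappa v,\qquad [w,v]=\vec h+bw+b'v,\qquad v\kappa+b\kappa+b''=0,\tag{2.1}
$$
where $b$ is the centro-affine curvature. The coframe $(\omega,\omega_2,\mu)$ dual to $(\vec h,w,v)$ satisfies
$$
\omega_2=L_v\omega,\qquad d\omega=\mu\wedge\omega_2,\qquad d\mu=-\kappa\,\omega\wedge\omega_2-b'\,\omega_2\wedge\mu .\tag{2.2}
$$
Moreover $L_v(\omega\wedge\omega_2)=b\,\omega\wedge\omega_2$ and $d\mathcal L=\omega\wedge\omega_2\wedge\mu$. Note that $v''=-\kappa v$. The problem is *reversible* if $h\circ\iota=h$, where $\iota(\lambda)=-\lambda$.

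For a Riemannian metric $g$, we identify vectors with covectors and write $S,X,H,V,K$ for $\mathcal H,\vec h,w,v,\kappa$. A dot denotes the derivative along $X$. Any other problem is described by the positive function $f=h|_S$, and strong convexity means $f+V^2f>0$. Convergence of problems will mean convergence of $f$. Identifying $S$ with $\mathcal H$ radially, we have $\omega=\omega_g/f$ and
$$
\vec h=fX+(Vf)H-(Hf)V,\qquad v=aV,\qquad a=\Big(1+\frac{V^2f}{f}\Big)^{-1/2}.\tag{2.3}
$$
Indeed, these fields satisfy $\omega(\vec h)=1$, $i_{\vec h}d\omega=0$ and $d\omega(v,[v,\vec h])=1$. It follows that
$$
d\omega(v,H)=\frac af,\qquad \omega\wedge\omega_2=\frac a{f^2}\,dA_g,\qquad b=v\log\frac a{f^2}.\tag{2.4}
$$

### 2.2. Weights

**Definition 2.1.** A smooth function $\phi>0$ on $\mathcal H$ is an *angular weight* if $\int_{\mathcal H_q}\sqrt\phi\,\mu=2\pi$ for all $q\in M$. We set
$$\mathcal G(h)=\sup\Big\{\int_{\mathcal H}\phi\kappa\,d\mathcal L:\ \phi\text{ angular}\Big\}.$$

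Serres's weight satisfies $v=\sqrt\phi\,\partial_\theta$ for a Riemannian angle $\theta$, so it is angular. Hence $\mathcal G\ge4\pi^2\chi(M)$ for Zermelo-like problems. If $\kappa>0$ somewhere, concentrating $\phi$ there gives $\mathcal G=+\infty$. A problem that violates (1.1) for all angular weights must therefore have $\kappa\le0$ everywhere.

**Lemma 2.2.** *Suppose that $\kappa<0$, and define $\nu$ by $e^\nu=-\kappa a/f^2$. Then*
$$
\mathcal G(h)=-4\pi^2\int_M\Big(\int_{\mathcal H_q}e^{-\nu}\mu\Big)^{-1}dA_g\ \le\ \frac{2\pi}{(\max f)^2}\int_M\bar\kappa\,dA_g .
$$

***Proof.*** On each fibre, the Cauchy–Schwarz inequality gives $4\pi^2\le\int\phi e^\nu\mu\cdot\int e^{-\nu}\mu$, with equality when $\sqrt\phi$ is proportional to $e^{-\nu}$. This proves the formula. Next, $f^2/a=dA_g(\pi_*\vec h,\pi_*w)$, and $\pi_*w$ is the derivative of $\pi_*\vec h$ along $v$. So $\int(f^2/a)\mu$ is twice the area enclosed by the velocity curve, hence at most $2\pi(\max f)^2$. The inequality follows. ∎

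## 3. Corrugated problems

### 3.1. Flow boxes

Fix $g$ and $p\in M$. Let $B_r$ be the closed ball of radius $r$ about $p$, and let $e_\alpha$, $\alpha\in\mathbb R/2\pi\mathbb Z$, be the unit vectors at $p$. Put
$$
z(\alpha,\rho)=e^{\rho H}e_\alpha,\qquad \Sigma_r=\{z(\alpha,\rho):|\rho|\le r\},\qquad \Phi(\alpha,\rho,t)=e^{tX}z(\alpha,\rho).
$$
Assume that $r$ is less than the injectivity radius and that $d(p,\cdot)^2$ has positive Hessian on $B_r$. Then $\Sigma_r$ is the zero set of $X\,d(p,\cdot)^2$ over $B_r$. It is an embedded annulus transverse to $X$, so $\Phi$ is a local diffeomorphism.

Along each orbit, define $J$ by
$$\ddot J+KJ=0,\qquad J(0)=1,\qquad \dot J(0)=0.\tag{3.1}$$
Then
$$\partial_t\Phi=X,\qquad \partial_\rho\Phi=E:=JH+\dot JV,\qquad \iota\Phi(\alpha,\rho,t)=\Phi(\alpha+\pi,-\rho,-t).$$
A *flow box* $\mathcal U$ is the image of an open set of parameters, invariant under this symmetry, on which $\Phi$ is injective and $J>0$. On $\mathcal U$ we have $X\alpha=E\alpha=0$ and $[X,E]=0$. Since $(X,E,V)$ is a frame, $V\alpha\neq0$. We write
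$$Du=J^{-2}(J^2\dot u)^{\textstyle\cdot}=\ddot u+2(\dot J/J)\,\dot u .$$

### 3.2. Curvature of a corrugated problem

**Lemma 3.1.** *Let $\mathcal U$ be a flow box, let $u\in C_c^\infty(\mathcal U)$ satisfy $u\circ\iota=-u$, and let $\eta>0$. There is a sequence of reversible Finsler problems $f_n$, equal to $1$ outside $\operatorname{supp}u$ and tending to $1$ in $C^{1,\gamma}$ for every $\gamma<1$, with*
$$\kappa_n\le K-\dot u^2+|Du|+\eta .$$

***Proof.*** Let $\zeta$ be a smooth function with $|\zeta|\le1$ and $\zeta(\tau+\pi)=-\zeta(\tau)$. Define
$$
m_0(s,\tau)=\cosh s+\zeta(\tau)\sinh s,\qquad c(s)=\Big(\frac1{2\pi}\int_0^{2\pi}\frac{d\tau}{m_0^2}\Big)^{1/2},\qquad m=c\,m_0 .
$$
The construction rests on the identity
$$\frac12\int_{-1}^1\frac{dx}{(\cosh s+x\sinh s)^2}=1 .$$
It shows that $c$ is as $C^2$-close to $1$ on the range of $u$ as we wish, provided $\zeta$ is uniformly close to a triangular wave of amplitude one.

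The function $m^{-2}-1$ has zero mean in $\tau$. Let $\Psi(s,\tau)$ be the periodic solution of $\Psi_{\tau\tau}=m^{-2}-1$ with zero mean. Then $\Psi(0,\tau)=0$ and $\Psi(-s,\tau+\pi)=\Psi(s,\tau)$. For odd $n$, put
$$f=f_n=1+\frac{\Psi(u,n\alpha)}{n^2(V\alpha)^2}.$$
This function is $\iota$-invariant and equals $1$ outside $\operatorname{supp}u$. The difference $f-1$ is $O(1/n)$ in $C^1$ and bounded in $C^2$, which gives the convergence.

On a compact neighbourhood of $\operatorname{supp}u$, let $\mathcal O_k$ be the class of functions $n^{-k}G(\lambda,n\alpha(\lambda),1/n)$, with $G$ smooth and $2\pi$-periodic in its second argument. The fields $X$ and $E$ preserve $\mathcal O_k$, while $V$ maps it to $\mathcal O_{k-1}$. Thus $1+V^2f/f\in m^{-2}+\mathcal O_1$, where now $m=m(u,n\alpha)$. For large $n$ the problem is therefore strongly convex, and $a\in m+\mathcal O_1$.

By (2.3),
$$\vec h-X=(f-1)X+\frac{Vf}{J}E-\frac{Ef}{J}V,$$
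with coefficients in $\mathcal O_2,\mathcal O_1,\mathcal O_2$ respectively. This has three consequences:

- $\vec h-X$ maps $\mathcal O_k$ to $\mathcal O_{k+1}$;
- $L_{\vec h}$ preserves the class of vector fields with coefficients in $\mathcal O_k$;
- $E'=[\vec h-X,E]$ has coefficients in $\mathcal O_1$, and hence so does $E''$.

Consider $j=d\omega(v,E)=aJ/f\in mJ+\mathcal O_1$. The form $d\omega$ is invariant under $\vec h$, and $d\omega,v,v'$ are bounded. Hence
$$j''=-\kappa j+2\,d\omega(v',E')+d\omega(v,E'')=-\kappa j+O(1/n).$$
Also $j''=X^2(mJ)+O(1/n)$. Therefore
$$\kappa=-\frac{X^2(mJ)}{mJ}+O(1/n).\tag{3.2}$$

Along each orbit of $X$, the function $m_0J$ is a convex combination, with constant coefficients, of $Je^u$ and $Je^{-u}$. These satisfy
$$X^2(Je^{\pm u})=(-K+\dot u^2\pm Du)\,Je^{\pm u}.$$
So $-X^2(m_0J)/(m_0J)\le K-\dot u^2+|Du|$. Finally, $X\log(m_0J)$ is bounded independently of $\zeta$ and $n$. We can thus fix $\zeta$ so that the factor $c(u)$ changes this quotient by less than $\eta/2$, and then take $n$ large in (3.2). ∎

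### 3.3. Total curvature and regularity

**Theorem 3.2.** *Let $g$ be any Riemannian metric on $M$ and $O\subset M$ a nonempty open set. There are a disc $B\subset O$, a constant $C$ and reversible Finsler problems $f_n$, equal to $1$ over $M\setminus O$ and tending to $1$ in every $C^{1,\gamma}$, $\gamma<1$, such that $\kappa_n\le C$ everywhere and $\kappa_n\le-n$ over $B$. In particular $\int\bar\kappa_n\,dA_g\to-\infty$.*

***Proof.*** Take $p\in O$ and $r$ so small that $\{|\rho|<2r,\ |t|<5r\}$ defines a flow box over $O$ with $J\ge1/2$. Its part $\{|\rho|,|t|<r\}$ is a neighbourhood of the fibre at $p$, so it contains $\pi^{-1}(B)$ for some disc $B$.

Let $\psi_0:\mathbb R\to[0,1]$ be smooth, even, supported in $(-2r,2r)$ and equal to $1$ on $[-r,r]$. Put $\psi(t)=\psi_0(t)-\psi_0(2|t|-6r)$ and $k=8\max|\dot\psi|$. For $0<s<\pi/2$, let
$$u=k\int_0^t\tan\big(s\,\psi_0(\rho)\psi(\tau)\big)\,d\tau .$$
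The two bumps cancel on each half-line, so $u$ has compact support. Clearly $u\circ\iota=-u$. Moreover
$$|\ddot u|\le\tfrac14(k^2+\dot u^2),\qquad 2|\dot u\,\dot J/J|\le\tfrac14\dot u^2+4(\dot J/J)^2.$$
Lemma 3.1 gives $\kappa\le C-\dot u^2/2$, with $C$ independent of $s$. Over $B$ we have $\dot u=k\tan s$. Let $s\to\pi/2$ and take a diagonal sequence. ∎

**Proposition 3.3.** *If $f_n\to1$ in $C^2$ and $\kappa_n\le C$, then $\int\kappa_n\,d\mathcal L_n\to4\pi^2\chi(M)$. Consequently $\liminf\int\bar\kappa_n\,dA_g\ge2\pi\chi(M)$.*

***Proof.*** By (2.3), $\vec h\to X$ in $C^1$ and $a\to1$ uniformly. Since $H'$ lies in $\ker\omega$, we have $H'=c_1v+c_2H$, where $c_1\to K$ and $c_2\to0$ uniformly. Put $j=d\omega(v,H)$ and $y=d\omega(v',H)$. Then $j\to1$ uniformly, and
$$j'=y+c_2j,\qquad y'=-\kappa j+c_1+c_2y .$$
Integrating $(jy)'$ against the invariant volume $d\mathcal L$ gives
$$\int y^2=\int(\kappa j^2-c_1j-2c_2jy).$$
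Since $\kappa\le C$, this bounds $y$ in $L^2$. Integrating $y'$ now gives $\int\kappa j\to4\pi^2\chi(M)$. Using $\kappa\le C$ again, we see that $\int|\kappa|$ is bounded, so the factor $j$ may be dropped. The last assertion follows from $0\le C-\bar\kappa\le C-\kappa$. ∎

## 4. No Gauss–Bonnet inequality in negative curvature

**Theorem 4.1.** *Let $g_0$ be a Riemannian metric on $M$ with curvature at most $-1$, and let $\delta_0,N>0$. There is a smooth reversible Finsler problem with*
$$
(1+\delta_0)^{-1}h_{g_0}\le h\le(1+\delta_0)h_{g_0},\qquad \kappa\le-1,\qquad \int_M\bar\kappa\,dA_{g_0}\le-N .
$$

We shall apply Lemma 3.1 with $\dot u$ a large multiple of $1/\varepsilon$ over a disc of radius $\varepsilon$. To keep the curvature negative, $u$ must be brought back to zero, subject to $|Du|<|K|$, before the geodesics return to the disc. We first prepare a Riemannian metric for which there is enough curvature to do this.

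### 4.1. The Riemannian background

Fix $p\in M$. For $z\in\Sigma=\Sigma_{2\varepsilon}$, let $R(z)\in(0,\infty]$ be the first return time of its orbit to $\Sigma$.

**Lemma 4.2.** *For every $\delta\in(0,\frac13)$ there is a constant $C_0$ with the following property. For every $U>0$ and all sufficiently small $\varepsilon$, there is a smooth Riemannian metric $g$ such that:*

*(a) $g_0\le g\le(1+\delta)g_0$, $K\le-1+\delta$, and $g=g_0$ on $B_{4\varepsilon}$;*

*(b) $\int_0^\infty J^{-2}dt\le C_0\varepsilon$ along the orbit of each $z\in\Sigma$;*

*(c) for each $z\in\Sigma$ there are $k>0$ and a compact interval $I\subset(0,R(z)/2)$ of length $U/k$, during which $K\le-k^2$ along the orbit of $z$.*

***Proof.*** *Step 1: a smoothed cone point.* Such smoothings are standard; compare [BE]. In polar coordinates on an embedded ball $B_{r_0}$, write $g_0=dr^2+G^2d\vartheta^2$, so that $G_{rr}\ge G\ge r$. Let $\beta$ be smooth and convex, with $\beta=0$ on $[0,4]$ and slope $1$ on $[5,\infty)$. Let $\psi$ be a cutoff supported in $[0,r_0)$ and equal to $1$ on $[0,r_0/2]$. Define metrics $g_\varepsilon$ and $g_*$ by replacing $G$ with
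$$G_\varepsilon=G+\theta\psi(r)\,\varepsilon\beta(r/\varepsilon),\qquad G_*=G+\theta\psi(r)\,r .$$
The first is smooth, and the second has a cone point at $p$. We have
$$G\le G_\varepsilon\le G_*\le(1+\theta)G,\qquad (G_\varepsilon)_{rr}\ge(1-C\theta)G,$$
with $C$ independent of $\varepsilon$. Fix $\theta\in(0,1)$ so small that both metrics are at most $(1+\delta/2)g_0$ and have curvature at most $-1+\delta/2$.

On the universal cover, the distances $d_\varepsilon$ converge locally uniformly to $d_*$. Indeed, $G_*/G_\varepsilon\le1+5\sqrt\varepsilon$ for $r\ge\sqrt\varepsilon$, and the remaining balls have diameter at most $2\sqrt\varepsilon$. Each $d_\varepsilon$ is CAT(0). This condition passes to limits [BH, II.3], so $d_*$ is uniquely geodesic.

*Step 2: curvature along the short loops.* Put $L=4U+2$ and fix a lift $\tilde p$ of $p$. Let $\mathcal P$ be the finite set of other lifts within $d_*$-distance $L$ of $\tilde p$. Let $\Gamma\subset M$ be the projection of the minimizing segments from $\tilde p$ to the points of $\mathcal P$. It consists of finitely many geodesic loops at $p$, each radial near its ends. So for some $r_1<r_0/4$, the set $\Gamma\cap B_{4r_1}$ is a finite union of radii $\vartheta=\vartheta_i$.

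For any $\eta>0$ there is $Y\in C_c^\infty(\mathbb R)$ with
$$Y\ge0,\qquad Y(0)=0,\qquad Y_{xx}\ge-\eta,\qquad Y_{xx}(0)\ge1/\eta .$$
For example, multiply $s(\sqrt{x^2+s^4}-s^2)$ by a fixed cutoff and take $s$ small. Let $\psi_1$ be a cutoff supported in $(r_1,4r_1)$ and equal to $1$ on $[2r_1,3r_1]$. Put
$$y=\sigma^2\psi_1(r)\sum_iY\big((\vartheta-\vartheta_i)/\sigma\big).$$
For small $\sigma$ the terms have disjoint supports, on which $\Delta_*y=\psi_1G_*^{-2}Y_{xx}+O(\sigma)$. The curvature of $e^{2y}g_*$ is $e^{-2y}(K_*-\Delta_*y)$. Choose first $\eta$, then $\sigma$, so that $e^{2y}g_*\le(1+\delta)g_0$ and this curvature is

- less than $-1+\delta$ on the annulus $r_1\le r\le4r_1$;
- less than $-(U/r_1)^2$ on the segments $\vartheta=\vartheta_i$, $2r_1\le r\le3r_1$.

Since $y\ge0$ and $y=0$ on $\Gamma$, the segments from $\tilde p$ to the points of $\mathcal P$ are still the unique minimizers for $e^{2y}g_*$.

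Set $g=e^{2y}g_\varepsilon$. As $g_\varepsilon\to g_*$ smoothly on the annulus, (a) holds for small $\varepsilon$. As in Step 1, the distances of $g$ converge to those of $e^{2y}g_*$.

*Step 3: proof of (b).* The geodesic starting at $z$ crosses the annulus $4\varepsilon\le r\le5\varepsilon$ by time $7\varepsilon$. There $G_\varepsilon\le7\varepsilon$, so $|K|\ge\theta\beta_{xx}(r/\varepsilon)/(7\varepsilon^2)$. Since $J\ge1$ and $|\dot r|\le1$, we get $\dot J(7\varepsilon)\ge\theta/(7\varepsilon)$. Convexity of $J$ gives
$$\int_t^\infty J^{-2}\le\frac1{J(t)\dot J(t)}\qquad(t>0).\tag{4.1}$$
Thus (b) holds with $C_0=7+7/\theta$, which does not depend on $U$.

*Step 4: proof of (c).* If $R(z)>L$, take $k=1/2$ and $I=[1,1+2U]$. Suppose that (c) fails for points $z_j$ with $\varepsilon_j\to0$. Then $R(z_j)\le L$.

Lift the geodesic of $z_j$, up to its return time, starting near $\tilde p$. It ends within $2\varepsilon_j$ of a lift of $p$. This lift is not $\tilde p$, because $d(\tilde p,\cdot)^2$ has only one critical point along the geodesic. The lifted segments are minimizing. A subsequence therefore converges uniformly to a unit speed minimizer of $e^{2y}g_*$ from $\tilde p$ to a point of $\mathcal P$.

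The limit starts along a radius $\vartheta=\vartheta_i$ and has length at least $2r_0>8r_1$. Hence $I=[2r_1,3r_1]$ and $k=U/r_1$ satisfy (c) for large $j$ in this subsequence, a contradiction. ∎

### 4.2. A control problem along one geodesic

**Lemma 4.3.** *Let $K<0$ be smooth on $[0,T]$, with $K\le-k^2$ on a subinterval $I$ of length $U/k$, where $U\ge30$. Let $J$ solve (3.1). For every $P>0$ there is $u\in C^\infty[0,T]$ such that*
$$
u(0)=u(T)=\dot u(T)=0,\qquad \dot u(0)=P,\qquad |Du|\le\Big(\frac{16P}U\int_0^TJ^{-2}dt\Big)|K| .
$$

***Proof.*** Put $W(t)=\int_0^t|K|J^2$ and $Q(t)=\int_0^t\dot J^2$, so that $W+Q=J\dot J$. For $t>0$, differentiation gives
$$
\frac W{J^2}=\frac d{dt}\frac Q{J\dot J}+\frac{\dot J}{2J}\Big[1-\frac d{dt}\frac Q{\dot J^2}\Big].
$$
The bracket equals $2Q\ddot J/\dot J^3$, so it is nonnegative.

Remove from $I$ its initial part of length $1/k$. On the rest, Riccati comparison gives $\dot J/J\ge k\tanh1>k/2$. There we also have $0<Q/(J\dot J)<1$, and hence $0<Q/\dot J^2<2/k$. Integrating over this interval yields
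$$\int_0^T\frac W{J^2}\,dt\ge-1+\frac k4\Big(\frac{U-1}k-\frac2k\Big)=\frac{U-7}4 .$$
On the other hand, $\int_t^TJ^{-2}\le1/W(t)$ as in (4.1). Therefore
$$\int_0^T\frac{W^2}{J^2}\,dt=\int_0^T2W\dot W\Big(\int_t^TJ^{-2}\Big)dt\le2W(T).$$
With $\Xi=1-W/W(T)$, we obtain $\int_0^TW\Xi J^{-2}\ge(U-15)/4\ge U/8$.

Define
$$s=P\,\frac{\int_0^T\Xi J^{-2}}{\int_0^TW\Xi J^{-2}},\qquad u(t)=\int_0^t\frac{(P-sW)\,\Xi}{J^2}.$$
The boundary conditions hold. Since $P\le sW(T)$, we have $|P-sW|\le sW(T)$. Hence
$$|Du|=|K|\,\Big|s\Xi+\frac{P-sW}{W(T)}\Big|\le2s|K|,$$
and $s\le(8P/U)\int_0^TJ^{-2}$. ∎

### 4.3. Proof of Theorem 4.1

Fix a small $\delta$, and let $C_0$ be given by Lemma 4.2. Choose $P_0\ge1$ with $\pi P_0^2\ge N$, and then $U\ge\max(30,\,64P_0C_0/\delta)$. Take $\varepsilon$ small and $g$ as in that lemma. For $z\in\Sigma$, put
$$I_z=\big(-R(\iota z)/2,\ R(z)/2\big).$$

Apply Lemma 4.3 with $P=2P_0/\varepsilon$ along the orbits of $z$ and of $\iota z$, taking for $T$ the right end of the interval in (c). Call the two functions $u_+$ and $u_-$, and extend them by zero. Set $u(t)=u_+(t)$ for $t\ge0$ and $u(t)=-u_-(-t)$ for $t\le0$. This function is $C^1$ and piecewise smooth, and $|Du|\le\delta|K|/2$ by (b).

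For $|t|\le2\varepsilon$ the geodesic stays in $B_{4\varepsilon}$, where $g=g_0$. There $J=1+O(\varepsilon^2)$ and $J^2\dot u=P+O(\varepsilon)$, with constants depending only on $g_0$. After mollification we thus have a smooth, compactly supported function with
$$
\operatorname{supp}u\subset I_z,\qquad |Du|<\delta|K|,\qquad \dot u>P_0/\varepsilon\ \text{ on }[-2\varepsilon,2\varepsilon].\tag{4.2}
$$

These conditions are convex in $u$. They are also open in $z$, since $R$ is lower semicontinuous on the compact transversal $\Sigma$. A partition of unity on $\Sigma$ gives a smooth function $u(z,t)$, compactly supported in $\{t\in I_z\}$, that satisfies (4.2) for every $z$. Replace it by $\frac12\big(u(z,t)-u(\iota z,-t)\big)$. Then multiply by an even cutoff in $\rho$, supported in $|\rho|<2\varepsilon$ and equal to $1$ for $|\rho|\le\varepsilon$. The first two conditions in (4.2) persist, and the third persists for $|\rho|\le\varepsilon$.

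The set $\{|\rho|<2\varepsilon,\ t\in I_z\}$ defines a flow box. Indeed, suppose that $e^{t_1X}z_1=e^{t_2X}z_2$ with $t_1>t_2$. Then $t_1-t_2$ is at least $R(z_1)$ and at least $R(\iota z_2)$. But it is less than their mean, which is impossible.

Lemma 3.1 now gives a reversible problem, as uniformly close to $g$ as we wish, with
$$\kappa\le(1-\delta)K-\dot u^2+\delta\le-(1-3\delta)-\dot u^2 .$$
Every unit vector over $B_\varepsilon$ has coordinates $|\rho|\le\varepsilon$ and $|t|\le2\varepsilon$, as one sees by following its lifted geodesic to the point closest to the centre of the ball. So $\bar\kappa\le-P_0^2/\varepsilon^2$ on $B_\varepsilon$. This ball has area at least $\pi\varepsilon^2$, whence $\int\bar\kappa\,dA_{g_0}\le-N$.

Finally, multiply $h$ by $(1-3\delta)^{-1/2}$. This divides $\kappa$ by $1-3\delta$. All assertions follow if $\delta$ is small compared with $\delta_0$. ∎

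Together with Lemma 2.2, this gives the following.

**Corollary 4.4.** *On each closed oriented surface of genus at least two, $\mathcal G$ is unbounded below among smooth reversible Finsler problems with $\kappa\le-1$.*

The angular normalization is not essential here. If $\phi\ge0$ and $\pi_*(\phi\,d\mathcal L)\ge c\,dA_{g_0}$ with $c>0$, the same examples give $\int\phi\kappa\,d\mathcal L\le-cN$. Their Busemann and Holmes–Thompson area elements are both within a factor $(1+\delta_0)^2$ of $dA_{g_0}$.

## 5. Smooth perturbations of hyperbolic metrics

**Theorem 5.1.** *Let $g$ be a metric of curvature $-1$ on $M$. There are an $\iota$-invariant function $f_1\in C^\infty(S)$ and $c>0$ such that the problems $f=1+\varepsilon f_1$ satisfy*
$$\mathcal G=4\pi^2\chi(M)-c\,\varepsilon^2+O(\varepsilon^3).$$
*For small $\varepsilon\ne0$, inequality (1.1) therefore fails for every angular weight.*

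For a function $Z$ on $S$, let $Z_k$ be its Fourier mode satisfying $VZ_k=ikZ_k$. Norms are taken in $L^2(S)$.

**Lemma 5.2.** *Let $f_1$ be real and have only modes with $|k|\ge4$. Put $b_1=-\frac12V(V^2+4)f_1$ and $Z=Xb_1$. Then*
$$
\mathcal G=4\pi^2\chi(M)-\varepsilon^2\Big[\sum_{|k|\ge3}\frac{\|Z_k\|^2}{k^2-1}-\sum_{k\ne0}\frac{\|(XZ)_k\|^2}{k^2}\Big]+O(\varepsilon^3).\tag{5.1}
$$

***Proof.*** Let $\ell(q)=\int_{\mathcal H_q}\mu$. Equations (2.3) and (2.4) give
$$\ell=2\pi+O(\varepsilon^2),\qquad b=\varepsilon b_1+O(\varepsilon^2),\qquad b'=\varepsilon Z+O(\varepsilon^2),$$
in every $C^r$ norm.

We first treat the angular weight $\phi_0=(2\pi/\ell)^2$, the normalization used in [L]. The field $\hat v=\ell v/2\pi$ generates a free circle action. Write $\hat\mu=2\pi\mu/\ell$ as $\bar\mu+\xi$, where $\bar\mu$ is its average under this action. Then $\bar\mu$ is a connection form, so $\int\bar\mu\wedge d\bar\mu=-4\pi^2\chi(M)$. Both $\xi$ and $d\bar\mu$ annihilate $\hat v$, so $\xi\wedge d\bar\mu=0$. By (2.2), $\hat\mu\wedge d\hat\mu=-\phi_0\kappa\,d\mathcal L$. Stokes' theorem gives
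$$\int\phi_0\kappa\,d\mathcal L=4\pi^2\chi(M)-\int\xi\wedge d\xi .$$
Again by (2.2), $L_{\hat v}\xi=L_{\hat v}\hat\mu=d\log\ell+b'\omega_2$. In the coframe of $g$, we thus have $\xi=\varepsilon\xi_1+O(\varepsilon^2)$ with
$$\xi_1=x\omega+y\omega_2,\qquad L_V\xi_1=Z\omega_2.$$
This means $y=Vx$ and $x+V^2x=Z$. Consequently
$$-\int\xi_1\wedge d\xi_1=\int\xi_1\wedge L_V\xi_1\wedge\mu=\int xZ\,d\mathcal L=-\sum_{|k|\ge3}\frac{\|Z_k\|^2}{k^2-1}.$$

It remains to compare $\phi_0$ with the best weight. Let $\langle\cdot\rangle$ be the fibre mean with respect to $\mu$. By Lemma 2.2,
$$\mathcal G-\int\phi_0\kappa\,d\mathcal L=\int_M\frac{4\pi^2}\ell\big(\langle e^\nu\rangle-\langle e^{-\nu}\rangle^{-1}\big)\,dA_g .$$
Write $\nu=\varepsilon\nu_1+O(\varepsilon^2)$. The right side is then $\varepsilon^2\sum_{k\ne0}\|(\nu_1)_k\|^2+O(\varepsilon^3)$. By (2.1) and (2.4), $v\nu=-b''/\kappa$. Hence $V\nu_1=XZ$, which gives the second sum in (5.1). ∎

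***Proof of Theorem 5.1.*** We look for a $Z$ that is nearly invariant under $X$. The Hilbert metrics mentioned in the introduction suggest starting from a holomorphic cubic differential.

The Guillemin–Kazhdan operators $X_\pm=\frac12(X\mp iH)$ shift modes by $\pm1$ [GK]. They satisfy $X_+^*=-X_-$, and $[X_+,X_-]=k/2$ on mode $k$. A nonzero holomorphic cubic differential exists by Riemann–Roch, and gives a unit function $e_3$ of mode $3$ with $X_-e_3=0$. Applying $X_+$ repeatedly gives unit functions $e_k$ of mode $k\ge3$ with
$$Xe_k=a_ke_{k+1}-a_{k-1}e_{k-1},\qquad a_k=\tfrac12\sqrt{(k+3)(k-2)} .$$

For odd $k\ge3$, define $d_k$ by $d_3=1$ and $a_{k+1}d_{k+2}=a_kd_k$. Since $a_k^2/a_{k+1}^2=1-2/k+O(k^{-2})$, the number $d_k^2$ is comparable to $1/k$. The operator $X$ maps $\operatorname{span}(e_4,e_6,\dots,e_{2n})$ injectively into $\operatorname{span}(e_3,e_5,\dots,e_{2n+1})$. Its image is orthogonal to $\sum d_ke_k$, so by dimension it is the whole orthogonal complement of this vector.

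Put $\zeta_k=1$ for $k\le n$, $\zeta_k=-c_n$ for $n<k\le2n$, and $\zeta_k=0$ for $k>2n$. Choose $c_n$ so that $\sum\zeta_kd_k^2=0$, all sums being over odd $k\ge3$. Then $c_n=O(\log n)$. Moreover
$$Z^+:=\sum\zeta_kd_ke_k=Xb^+$$
for some $b^+\in\operatorname{span}(e_4,e_6,\dots,e_{2n})$, and
$$XZ^+=\sum(\zeta_k-\zeta_{k+2})\,a_kd_k\,e_{k+1}.$$
Only two terms of the last sum are nonzero, and in both $k$ is comparable to $n$.

Take $b_1=b^++\overline{b^+}$. The first sum in (5.1) is at least $1/4$, from the modes $\pm3$. The second is $O(\log^2n/n)$. So the bracket is positive for large $n$. Since $b_1$ has only even modes with $|k|\ge4$, it equals $-\frac12V(V^2+4)f_1$ for a real $f_1$ with the same modes. This $f_1$ is $\iota$-invariant. ∎

## 6. Conclusion

For general Finsler problems in genus at least two, no choice of angular weight restores (1.1). Its constant fails under $C^\infty$-small perturbations of hyperbolic metrics, and every other constant fails under uniformly small ones. The examples are reversible and negatively curved, so assuming reversibility, the absence of conjugate points or the Anosov property does not help.

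One question of regularity remains. When the curvature is only bounded above, Theorem 3.2 and Proposition 3.3 show that the lower bound on $\int\bar\kappa\,dA$ is lost in every $C^{1,\gamma}$, $\gamma<1$, and is recovered in the limit in $C^2$. In negative curvature, the cone point of Lemma 4.2 limits the construction to uniform approximation. I do not know whether Theorem 4.1 holds with $C^1$ approximation.
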